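# A Simple Proof of the Closed-Form Priority Functions and Queue Stability for Computation Offloading in Mobile Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Wang, Wang, Lau and Zhang obtained closed-form approximate priority functions for a mobile terminal and an edge server whose queues form a cascade. They also stated that the resulting water-filling policy gives both queues finite second moments. We give a simple, self-contained proof of these results for their single-terminal model with i.i.d. inputs and Rayleigh fading. One comparison inequality shows, in both load scenarios, that the closed forms solve the linearized Hamilton–Jacobi–Bellman (HJB) equation and that the linearization error is at most quadratic. One Lyapunov function gives stability, provided that the arrivals have a finite second moment and the two rate differences defining the policy are positive. Both provisos are necessary. Under them, all moments of the remote queue are bounded, and for fixed policy parameters the two second moments converge.

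## I. Introduction

In mobile edge computing (MEC), a mobile terminal (MT) can process a task itself or send it to a nearby server. If the server has limited capacity, offloaded tasks wait in a second queue, and the power control must respond to both backlogs.

Meng *et al.* [1] proposed a closed-form policy for this system. Their main result has two parts. Theorems 6 and 8 of [1] give asymptotic priority functions in the computation sufficient and computation constrained scenarios. Theorem 10 of [1] asserts that the policy built from these functions stabilizes the original discrete-time system. A proof meets two difficulties.

- **Challenges due to the nonlinear HJB equation:** The derivation in [1] uses exponential integrals, three Taylor expansions, a tabulated solution of a partial differential equation, and auxiliary optimization problems. Convergence to the steady state is left unproved in the constrained scenario.
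- **Challenges due to the cascade:** The stability argument in [1] claims a negative drift for each queue separately. However, at any fixed remote backlog, the offloading rate tends to infinity with the local backlog, so the remote drift can be positive. Moreover, negative drift alone does not bound moments [2, Section 3].

The contributions of this paper are as follows.

- We obtain the closed forms in both scenarios from one fact: the water-filling action for a given pair of prices is the cheapest action at those prices. No expansion or special function is needed (Theorem 1).
- We prove stability by adding a small power of the local backlog to the remote backlog. The proof assumes a finite second moment of the arrivals and positive rate differences, and we show that neither condition can be dropped (Theorem 2 and Remark 2).
- Since [1] writes stability as a limit, we also prove that this limit exists under the same conditions when the policy parameters are fixed (Theorem 3).

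As in [1], the closed forms solve the linearized HJB equation. We do not claim that the policy is exactly optimal.

Section II reviews related works, and Section III describes the model. Section IV establishes the comparison inequality. Section V states the theorems, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Works

### A. Closed-Form Delay-Aware Control

The model, the policy and the closed forms studied here are due to [1], and we know of no other proof of its main result. The use of a virtual continuous time system (VCTS) with reflections follows Zhang and Lau [3]. Chen *et al.* [4] assess fluid approximations of value functions through their residual in the optimality equation, as we do. Our comparison inequality is the standard supporting-plane property of a Lagrangian dual function. Huang and Neely [5] use such dual functions to analyze queue-based control.

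### B. Moment Bounds for Queues

The last step of Appendix B is the last-exit argument of Pemantle and Rosenthal [2, Section 2]. Their theorem assumes bounded conditional moments of the increments. Our increments have only bounded unconditional moments, so we give the argument in full. The bound on the local queue is the usual one for a random affine recursion [6], and Appendix C uses classical coupling [7]. The step particular to this system is the choice of Lyapunov function.

## III. System Model and Problem Formulation

### A. MEC System Model

Slots have length $\tau$. In slot $n$, the MT observes both queues and the channel gain $H(n)$. It then chooses a computation power $P_l$ and a transmission power $P_t$, which give the rates

$$v_l=k(n)\sqrt{P_l/c},\qquad v_t=B\ln\big(1+P_tH(n)/N_0\big).$$

Here $c$, $B$ and $N_0$ are positive constants. We absorb the factor $1/\ln 2$ into $B$, as the policy formulas of [1] implicitly do. With arrival rate $\lambda(n)$ and server rate $v_{out}(n)$, the local and remote queues obey

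$$\begin{aligned}Q_l(n+1)&=[Q_l(n)-v_l\tau-v_t\tau]^++\lambda(n)\tau,\\ Q_r(n+1)&=[Q_r(n)-v_{out}(n)\tau]^++v_t\tau,\end{aligned}\tag{1}$$

from an arbitrary deterministic initial state.

The inputs $(\lambda,H,k,v_{out})$ are nonnegative and i.i.d. over slots, with finite positive means $\bar\lambda,L,\bar k,\mu$. Within a slot, $\lambda$, $H$ and the pair $(k,v_{out})$ are independent. The gain $H$ is exponentially distributed.

### B. Problem Formulation

Given weights $\alpha,\beta>0$, the objective is the long-run average of $a(Q_l+Q_r)+\beta(P_l+P_t)$, where $a=\alpha/\bar\lambda$. In [1], the system is called stable if

$$\lim_{n\to\infty}\mathbb E[Q_l^2(n)]<\infty,\qquad \lim_{n\to\infty}\mathbb E[Q_r^2(n)]<\infty.\tag{2}$$

## IV. Optimality Conditions via Price Comparison

### A. Water-Filling Actions

An *action* is a power $P_l$ together with a power $P_t$ that depends on $H$. Its *cost* is $\beta\,\mathbb E[P_l+P_t]$, and its *drain* is the vector $(\mathbb E[v_l+v_t]-\bar\lambda,\ \mu-\mathbb E v_t)$.

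A *price* is a pair $p=(u,w)$ with $u\ge0$. We write $x=u-w$, and subscripts or primes on $p$ carry over to $u,w,x$. Minimizing $\text{cost}-p\cdot\text{drain}$ amounts to minimizing $\beta P_l-u\bar k\sqrt{P_l/c}$ and, for each $H$, $\beta P_t-xv_t$. The unique minimizers are

$$P_l=\frac{\bar k^2u^2}{4c\beta^2},\qquad P_t=\Big[\frac{Bx}{\beta}-\frac{N_0}{H}\Big]^+.\tag{3}$$

Put $\kappa=\bar k^2/(2c\beta)$, $\nu=B/(\beta N_0)$ and $\ln^+z=\ln\max(z,1)$. Under (3),

$$v_l=\kappa u\,k/\bar k,\qquad v_t=B\ln^+(\nu xH).$$

The mean $R(x)=\mathbb E v_t$ vanishes for $x\le0$ and increases strictly to infinity for $x\geq 0$. Since $\ln^+$ is 1-Lipschitz, $R$ is Lipschitz with constant $\Lambda=B\nu L$. The cost $C(p)$ of (3) is continuous in $p$, and its drain is

$$d(p)=\big(\kappa u+R(x)-\bar\lambda,\ \mu-R(x)\big).$$

**Lemma 1 (Price Comparison).** *For prices $p,p'$, let*

$$\Delta(p,p')=\big[C(p')-p\cdot d(p')\big]-\big[C(p)-p\cdot d(p)\big].$$

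*Then*

$$0\le\Delta(p,p')\le\kappa(u-u')^2+\Lambda(x-x')^2,$$

*and $\Delta(p,p')=0$ only if $d(p)=d(p')$.*

*Proof:* The lower bound and the equality case hold because (3) is the unique minimizer at price $p$. The upper bound follows from $\Delta(p',p)\ge0$ and

$$\Delta(p,p')+\Delta(p',p)=(p-p')\cdot\big(d(p)-d(p')\big)=\kappa(u-u')^2+(x-x')\big(R(x)-R(x')\big).\quad\blacksquare$$

### B. Steady State and HJB Equation

Define $x_e$ by $R(x_e)=\mu$. In each scenario, we define a steady-state price $p_s$ and a closed convex set $\mathcal P$ containing it.

1. **Computation sufficient scenario** ($\bar\lambda<\mu+\kappa x_e$). Let $p_s=(u_s,0)$, where $\kappa u_s+R(u_s)=\bar\lambda$. Let $\mathcal P=\{(u,0):u\ge u_s\}$. Here $d(p_s)=(0,\mu-R(u_s))$, with a positive second entry.
2. **Computation constrained scenario** ($\bar\lambda\ge\mu+\kappa x_e$). Let $u_s=(\bar\lambda-\mu)/\kappa$ and $x_s=x_e$. Let $\mathcal P=\{p:u\ge u_s,\ 0\le x\le x_s\}$. Here $d(p_s)=(0,0)$.

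In both scenarios $x_s>0$, and

$$u\ge w\ge0,\qquad p\cdot d(p_s)=0\qquad\text{for all }p\in\mathcal P.\tag{4}$$

Let $C^\infty=C(p_s)$. Any action with a nonnegative drain $d'$ costs at least $C^\infty+p_s\cdot d'\ge C^\infty$, so $p_s$ is the optimal steady state.

For a priority function $V(q_l,q_r)$ with gradient $\nabla V=(V_l,V_r)$, the HJB equation of the VCTS is $\mathcal E=0$, where

$$\mathcal E=a(q_l+q_r)+C(\nabla V)-\nabla V\cdot d(\nabla V)-C^\infty.\tag{5}$$

The *policy of $V$* applies (3) in slot $n$ with the price $\nabla V(Q_l(n),Q_r(n))$.

## V. Closed-Form Computation Offloading Policy

### A. Asymptotic Closed-Form Priority Function

Fix an operating point $p_c\in\mathcal P$, and write

$$(\epsilon,\delta)=d(p_c),\qquad G=C(p_c)-C^\infty.$$

The numbers $\epsilon$ and $\delta$ are the instantaneous rate differences of [1]. In the sufficient scenario, each $\epsilon>0$ determines $p_c$, and hence $\delta$. In the constrained scenario, each pair $\epsilon>0$, $0<\delta\le\mu$ determines $p_c$.

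Linearizing (5) at $p_c$ means replacing $C(\nabla V)$ and $d(\nabla V)$ by their values at $p_c$. This gives the equation solved in [1]:

$$\epsilon V_l+\delta V_r=a(q_l+q_r)+G.\tag{6}$$

**Definition 1 (Feasible Offset).** A price $b=(b_l,b_r)\in\mathcal P$ is a feasible offset for $p_c$ if $\epsilon b_l+\delta b_r=G$, $u_s\le b_l\le u_c$, and $b_l-b_r$ lies between $x_s$ and $x_c$.

**Theorem 1 (Closed-Form Priority Function in Both Scenarios).** *Let $p_c\in\mathcal P$.*

1. *A feasible offset $b$ exists.*
2. *If $\epsilon>0$ and $\delta\ne0$, then*
$$V(q_l,q_r)=\frac{a}{2\epsilon}q_l^2+b_lq_l+\frac{a}{2\delta}q_r^2+b_rq_r\tag{7}$$
*solves (6). For all $q_l,q_r\ge0$, its residual in the full HJB equation satisfies*
$$|\mathcal E|\le\kappa(V_l-u_c)^2+\Lambda(V_l-V_r-x_c)^2.$$
3. *In the sufficient scenario, $0\le b_l-u_s\le\epsilon/\kappa$. In the constrained scenario, $0\le b_l-u_s\le(\epsilon+\delta)/\kappa$ and $x_s-(b_l-b_r)=O(\delta)$ as $\delta\to0$.*
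4. *If $p_c$ is repeatedly replaced by one of its feasible offsets, it converges to $p_s$.*

*Proof:* See Appendix A. $\blacksquare$

**Remark 1 (Correspondence with [1]).** In the sufficient scenario with $\epsilon>0$, the only feasible offset is $(G/\epsilon,0)$. Thus (7) is the function of [1, Theorem 6].

In the constrained scenario with $\epsilon,\delta>0$, the feasible offsets are exactly

$$b=\big(\gamma G/\epsilon,\ (1-\gamma)G/\delta\big),\qquad\gamma\in\Gamma,$$

where $\Gamma$ is the set in [1, Theorem 8]. That theorem selects one $\gamma$ by projection onto $\Gamma$. Part 1 shows that $\Gamma$ is nonempty, and our results hold for all its elements.

Part 4 is the convergence through which [1] meets the boundary conditions at the steady state. At $q_l=q_r=0$ and price $p_s$, we have $V=0$, the local queue needs no reflection, and the remote queue needs one only when its price $w_s$ is zero.

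Part 3 also gives the auxiliary error estimates in [1, Theorems 7 and 9], the latter when the two thresholds there satisfy $\delta_0=O(\epsilon_0)$.

### B. Stability in the Discrete-Time System

**Theorem 2 (Stability).** *Suppose that $\mathbb E\lambda^2<\infty$ and $\epsilon,\delta>0$. In both scenarios, the system (1) under the policy of (7) satisfies*

$$\sup_n\mathbb E[Q_l^2(n)]<\infty,\qquad\sup_n\mathbb E[Q_r^m(n)]<\infty\quad\text{for every }m\ge1.$$

*The same holds if $p_c$ and its feasible offset are chosen anew in each slot from the observed history, provided that $\epsilon$ and $\delta$ stay in a fixed compact subset of $(0,\infty)$.*

*Proof:* See Appendix B. $\blacksquare$

**Theorem 3 (Existence of the Limits).** *Suppose that $\mathbb E\lambda^2<\infty$, and fix $p_c$ with $\epsilon,\delta>0$ and a feasible offset. Under the policy of (7), the law of $(Q_l(n),Q_r(n))$ converges in total variation to a limit that does not depend on the initial state. Both limits in (2) exist and are finite.*

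*Proof:* See Appendix C. $\blacksquare$

**Remark 2 (Necessity of the Hypotheses).** Theorems 2 and 3 give [1, Theorem 10]. They spell out two conditions that [1] leaves implicit, and the statement fails without either one.

First, $Q_l(n+1)\ge\lambda(n)\tau$, so (2) forces $\mathbb E\lambda^2<\infty$.

Second, $\delta>0$ is assumed in [1, Theorem 8] but not in [1, Theorem 6]. For $\delta=0$, formula (7) is undefined. If $\delta<0$ in the sufficient scenario, then $V_l-V_r\ge b_l+aQ_r/|\delta|$. Choose $y$ with $R(ay/|\delta|)>\mu$. Since $b_l>0$, the remote queue exceeds $y$ after one slot with positive probability. While it stays above $y$, its increments dominate those of a random walk with positive mean. With positive probability, such a walk never falls below its starting point and tends to infinity. Hence (2) fails.

## VI. Conclusion

We have proved the closed-form and stability results of [1] with two devices. Comparing water-filling actions at two prices yields the priority functions of both scenarios, their error bounds, and the convergence of the operating point. A Lyapunov function combining the two queues yields stability whenever the arrivals have a finite second moment and the rate differences are positive.

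## Appendix A: Proof of Theorem 1

By (4),

$$\Delta(p_s,p_c)=G-p_s\cdot d(p_c),\qquad\Delta(p_c,p_s)=p_c\cdot d(p_c)-G.\tag{8}$$

*Part 1.* Lemma 1 and (8) give $p_s\cdot d(p_c)\le G\le p_c\cdot d(p_c)$. Hence some point $b$ on the segment from $p_s$ to $p_c$ satisfies $b\cdot d(p_c)=G$. This point is a feasible offset.

*Part 2.* We have $V_l=aq_l/\epsilon+b_l\geq 0$ and $V_r=aq_r/\delta+b_r$, so (6) holds. Substituting (6) into (5) gives $\mathcal E=-\Delta(\nabla V,p_c)$, and Lemma 1 applies.

*Part 3.* In the sufficient scenario, $\epsilon=\kappa(u_c-u_s)+R(u_c)-R(u_s)\ge\kappa(u_c-u_s)$. In the constrained scenario, $\kappa(u_c-u_s)=\epsilon+\delta$ and $R(x_s)-R(x_c)=\delta$. The last identity gives $x_s-x_c=O(\delta)$, because $R'(x_s)=(B/x_s)\Pr(\nu x_sH>1)>0$. The bounds now follow from Definition 1.

*Part 4.* Along the sequence $p_t$ of operating points, the coordinates $u$ and $x$ are monotone and bounded. Thus $p_t$ converges to some $p\in\mathcal P$. Letting $t\to\infty$ in $p_{t+1}\cdot d(p_t)=C(p_t)-C^\infty$ and using (8) gives $\Delta(p,p_s)=0$. By Lemma 1, $d(p)=d(p_s)$, that is, $u=u_s$ and $R(x)=R(x_s)$. Since $x_s>0$, we obtain $p=p_s$. $\blacksquare$

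## Appendix B: Proof of Theorem 2

Write $X_n=Q_l(n)$, $Y_n=Q_r(n)$, $A_n=\lambda(n)\tau$, $S_n=v_{out}(n)\tau$, and let $U_n=v_t\tau$ be the amount offloaded in slot $n$. Let $\mathbb E_n$ denote expectation given the inputs before slot $n$.

The prices are $V_l=aX_n/\epsilon+b_l$ and $V_r=aY_n/\delta+b_r$, with $0\le b_l\le u_c\le(\bar\lambda+\epsilon)/\kappa$ and $b_r\ge0$. The rates under (3) therefore give constants $c_0>0$ and $K\ge1$ such that

$$X_{n+1}\le\theta_nX_n+A_n,\qquad\theta_n=[1-c_0k(n)]^+,\tag{9}$$

$$U_n\le K\big(1+H(n)+\ln(1+X_n)\big),\qquad U_n=0\ \text{ if }Y_n\ge K(1+X_n).\tag{10}$$

These constants are uniform over the allowed choices of $p_c$ and $b$. Nothing else about the policy will be used.

**1) The local queue.** The $\theta_n$ are i.i.d., lie in $[0,1]$, and are less than $1$ with positive probability. Iterating (9) and reversing the order of the slots shows that every $X_n$ is stochastically dominated by

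$$X^*=X_0+\sum_{j\ge0}\theta_0\cdots\theta_{j-1}A_j,\qquad\|X^*\|_2\le X_0+\frac{\|A_0\|_2}{1-\|\theta_0\|_2}<\infty.\tag{11}$$

**2) A joint drift.** Fix $m\geq 1$, and set

$$\rho=2m+4,\qquad\zeta=2/\rho,\qquad\sigma=\tfrac12\mathbb E\min(S_0,1),\qquad\eta=\sigma/\mathbb EA_0^\zeta.$$

Our Lyapunov function is

$$W_n=Y_n+\eta X_n^\zeta.$$

By (1), (9) and the subadditivity of $z\mapsto z^\zeta$,

$$W_{n+1}-W_n\le D_n:=U_n-\min(Y_n,S_n,1)+\eta A_n^\zeta-\eta(1-\theta_n^\zeta)X_n^\zeta.$$

Since $\zeta\rho=2$, the bounds (10) and (11) give $\sup_n\mathbb E|D_n|^\rho<\infty$.

If $Y_n\ge K(1+X_n)$, then $U_n=0$ and $Y_n\ge1$, so $\mathbb E_nD_n\le-2\sigma+\sigma=-\sigma$. Otherwise, we use

$$\mathbb E_nD_n\le K\big(1+L+\ln(1+X_n)\big)+\sigma-\eta\big(1-\mathbb E\theta_0^\zeta\big)X_n^\zeta.$$

The right side is bounded above and tends to $-\infty$ as $X_n\to\infty$. In this second case, a large $W_n$ forces a large $X_n$. Hence there is a constant $M\ge W_0$ with

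$$\mathbb E_nD_n\le-\sigma+M\,\mathbf 1\{W_n\le M\}.\tag{12}$$

**3) The remote queue.** Burkholder's inequality [8] states that, for $\rho\geq 2$, martingale differences $\xi_i$ satisfy $\mathbb E|\sum\xi_i|^\rho\le c_\rho\,\mathbb E(\sum\xi_i^2)^{\rho/2}$, where $c_\rho$ depends only on $\rho$. Together with Jensen's inequality, it gives a constant $K'$ such that

$$Z_{j,n}=\sum_{i=j}^{n-1}(D_i-\mathbb E_iD_i)\quad\text{satisfies}\quad\mathbb E|Z_{j,n}|^\rho\le K'(n-j)^{\rho/2}.$$

For $n\ge1$, let $J$ be the last index before $n$ with $W_J\le M$. Summing the increments from $J$ and using (12),

$$W_n\le2M+Z_{J,n}-\sigma(n-J).$$

We have $([z-t]^+)^m\le|z|^\rho t^{m-\rho}$ for $t>0$. Summing over the possible values of $J$ therefore gives

$$\mathbb E\big([W_n-2M]^+\big)^m\le\sum_{j<n}\frac{\mathbb E|Z_{j,n}|^\rho}{(\sigma(n-j))^{\rho-m}}\le K'\sigma^{m-\rho}\sum_{t\ge1}t^{-2}<\infty.$$

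This bound does not depend on $n$, and $Y_n\le W_n$. $\blacksquare$

## Appendix C: Proof of Theorem 3

We keep the notation of Appendix B. Fix $\ell\geq 1$. We first construct a block of inputs that sends all states in $[0,\ell]^2$ to the same state.

Choose $K_1$ such that the event $\{1/K_1\le A_n\le K_1,\ S_n\ge1/K_1\}$ has positive probability, and require this event in every slot of the block. Prescribe the channel in three phases.

1. For $\lceil K_1\ell\rceil$ slots, $H$ is so small that nothing is offloaded. This is possible because the local queue stays bounded. The remote queue empties.
2. Since $b_l\ge b_r$, the value $V_l-V_r$ now lies in a fixed compact subset of $(0,\infty)$. For one slot, take $H\in[h,2h]$, with $h$ large enough to clear the local queue. Afterwards, the local queue equals that slot's arrival, and the remote queue is at most a constant $\ell'$.
3. For $\lceil K_1\ell'\rceil$ slots, $H$ is again so small that nothing is offloaded. The remote queue empties, and the local queue evolves without reference to it.

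The block has a fixed length $T$ and a probability $\pi>0$. Its final state does not depend on the starting point in $[0,\ell]^2$.

Now start two copies of the system from arbitrary fixed states. Run the second for $i$ slots, and then drive both with the same fresh inputs. Let $e_n$ be the probability that they differ after $n$ common slots. It is nonincreasing in $n$. By Theorem 2, the probability that either copy lies outside $[0,\ell]^2$ is at most $K_2/\ell^2$, with $K_2$ independent of $n$, $i$ and $\ell$. Hence

$$e_{n+T}\le e_n-\pi(e_n-K_2/\ell^2),\qquad\text{so}\qquad e_n\le(1-\pi)^{\lfloor n/T\rfloor}+K_2/\ell^2.$$

Letting $n\to\infty$ and then $\ell\to\infty$ shows that $e_n\to0$ uniformly in $i$. Thus the laws are Cauchy in total variation, and their limit is the same for every initial state.

Finally, $X_n^2$ is uniformly integrable by (11), and $Y_n^2$ is uniformly integrable by Theorem 2 with $m=3$. Both second moments therefore converge to finite limits. $\blacksquare$
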